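# On Generalization of Decentralized Learning with Locally Normalized Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing the gradient greatly accelerates learning on separable data. Its obvious decentralized version, in which every agent normalizes its own gradient, is regarded as a failure, and it need not even classify the training set. We ask how large its *test error* can be. For $N$ agents with $m$ samples each, $n=Nm$, and margin $\gamma$, we show that it reaches test error $\tilde O(\frac1{\gamma^3n}+\frac1m)$ for every graph and every constant step-size. The exponent 3 cannot be improved: in the long run, nearly $1/\gamma$ agents can be no more accurate than one. Dividing by the local loss instead of the local gradient norm removes this effect. That method maximizes the *mean* of the local margins, and its last iterate has test error $\tilde O(\frac1{\gamma^2n}+\frac1m)$, which is the centralized rate for up to $\gamma^{-2}$ agents. Finally, we determine the price of local normalization exactly. For $\gamma<1/2$ and $N\to\infty$, the worst-case long-run test error of both methods tends to $1-(\frac{2\gamma}{1+\gamma})^{1/m}$.

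## 1 INTRODUCTION

### 1.1 Motivation

Consider $N$ agents that learn a linear classifier over a network. Agent $\ell$ holds a sample $\mathcal S_\ell$ of $m$ points, each a feature vector multiplied by its label. Its local loss is
$$\hat F_\ell(w)=\frac1m\sum_{x\in\mathcal S_\ell}e^{-\langle w,x\rangle}.$$
Starting from $w_\ell^{(0)}=0$, the agents run
$$w_\ell^{(t+1)}=\sum_{k=1}^NA_{\ell k}w_k^{(t)}+\eta\,h_\ell^{(t)},\tag{1}$$
where $A$ is a mixing matrix and $\eta>0$. Decentralized gradient descent (DGD) [1] takes $h_\ell^{(t)}=-\nabla\hat F_\ell(w_\ell^{(t)})$.

Taheri and Thrampoulidis [2] gave the first generalization bounds for DGD on separable data. To accelerate it, they proposed to normalize a tracked estimate of the global gradient. They also considered the simpler rule
$$\text{GN-DGD:}\qquad h_\ell^{(t)}=-\frac{\nabla\hat F_\ell(w_\ell^{(t)})}{\|\nabla\hat F_\ell(w_\ell^{(t)})\|},$$
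which they call Normalized DGD. They set it aside because it does not emulate centralized normalized GD and gave no acceleration in their experiment [2, Section 2.4 and Appendix G.2]. We study it together with its loss-normalized variant,
$$\text{LN-DGD:}\qquad h_\ell^{(t)}=-\frac{\nabla\hat F_\ell(w_\ell^{(t)})}{\hat F_\ell(w_\ell^{(t)})}.$$

Both rules do fail as optimizers. An agent with correctly classified data keeps taking large steps, and can overrule agents whose data are misclassified. In Section 3, 98% of the agents misclassify one of their own points forever, and the training loss diverges. This leaves open whether the methods also fail as *learners*, that is, whether $\operatorname{err}(w):=\mathbb P_x(\langle w,x\rangle\le0)$ can stay large.

**Contributions.** Our starting point is that the agents cannot all be overruled. At recurring times, a fraction of order $\gamma$ of them is classified perfectly, with margin. We call such a group a *quorum*. A classifier with error $p$ is perfect on a fresh local sample with probability only $(1-p)^m$, so even a small quorum forces a small test error.

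In Section 2.1 we use this to bound the test error of GN-DGD by $\tilde O(\frac1{\gamma^3n}+\frac1m)$, and we prove that the exponent 3 is necessary. In Section 2.2 we identify the implicit bias of LN-DGD and prove a last-iterate bound $\tilde O(\frac1{\gamma^2n}+\frac1m)$. On one machine the two rules differ only in their step lengths. Over a network their test errors can differ by a factor of nearly $1/\gamma$. In Section 2.3 we compute their common error floor exactly.

### 1.2 Further related works

**Decentralized learning.** The test loss bound of [2] for DGD with logistic loss is $\tilde O(T^{-2/3}+1/n)$ after $T$ iterations. Le Bars et al. [3] later sharpened the stability analysis of decentralized methods. Local GD on separable data is studied in [4, 5]. These works use unnormalized gradients, and their arguments rest on stability or on a vanishing training loss. Our analysis uses neither.

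**Normalized gradient methods.** On one machine, normalized GD converges quickly to the max-margin direction [6, 7]. Normalizing parts of the gradient separately is known to introduce a bias. Hazan, Levy and Shalev-Shwartz [8] analyze normalized SGD with fresh batches of size $\tilde O(\varepsilon^{-2})$ for accuracy $\varepsilon$. They also give a convex example that needs batches of size $\Omega(1/\varepsilon)$, which is the closest precursor of our error floor. Yu, Jakovetić and Kar [9] show that local normalization fails in decentralized optimization and repair it with tracking and momentum. Li, Tang and Zou [10] show that mini-batch normalized steepest descent can fail to classify separable training data, and repair it with momentum or variance reduction. To our knowledge, no test error bounds were known for the unrepaired decentralized methods.

**Notation.** Norms are Euclidean, a bar denotes the average over agents, and $C,c>0$ are absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors. The *local margin* of agent $\ell$ is $\mu_\ell(w):=\min_{x\in\mathcal S_\ell}\langle w,x\rangle$. A vector $w\ne0$ *$\theta$-fits* agent $\ell$ if $\mu_\ell(w)\ge\theta\|w\|$. The *long-run error* of agent $i$ is $\mathcal E_i:=\liminf_{t\to\infty}\operatorname{err}(w_i^{(t)})$.

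## 2 MAIN RESULTS

Two assumptions are in force throughout.

**Assumption 1 (Mixing matrix).** The matrix $A$ is symmetric and doubly stochastic, and $\lambda:=\|A-\frac1N\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

**Assumption 2 (Margin).** The $n=Nm$ samples are i.i.d. from a distribution on the unit ball of $\mathbb R^d$. Some unit vector $u^\star$ satisfies $\langle u^\star,x\rangle\ge\gamma>0$ almost surely.

The dimension is arbitrary. The graph and the step-size enter our upper bounds only through
$$\tau:=\sum_{s\ge0}\max_\ell\sum_k\Big|(A^s)_{\ell k}-\frac1N\Big|\le\frac{3+\log N}{1-\lambda},\qquad T_0:=\frac1{\gamma^2}\Big(1+2\tau+\frac{\log m}\eta\Big).$$
The bound on $\tau$ holds because its $s$-th term is at most $\min\{2,\sqrt N\lambda^s\}$.

The first lemma converts a quorum into a test error bound. It asks nothing of the agents outside the quorum.

**Lemma 1 (Key lemma).** With probability at least $1-\delta$, the following holds for all $k\in[N]$, $\theta\in(0,1]$ and $w$. If $w$ $\theta$-fits at least $k$ agents, then
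$$\operatorname{err}(w)\le C\Big(\frac{\theta^{-2}\log(2n)+\log(1/\delta)}{km}+\frac{\log(eN/k)}m\Big).$$

The proof is in Appendix A. The following sections show that local normalization produces quorums.

### 2.1 Normalization by the gradient norm

The proofs for this section are in Appendix B.

**Lemma 2 (Quorum).** Consider either method with any $\eta>0$. For every integer $t_0\ge0$, there is a time $t\in[t_0,\,24T_0+4t_0/\gamma]$ at which every $w_i^{(t)}$ $\frac\gamma6$-fits at least $\gamma N/4$ agents.

**Theorem 3 (Test error of GN-DGD).** With probability at least $1-\delta$, for every $\eta>0$ and integer $t_0\ge0$, there is a time $t\in[t_0,\,24T_0+4t_0/\gamma]$ at which all agents satisfy
$$\operatorname{err}(w_i^{(t)})\le C\Big(\frac{\gamma^{-2}\log(2n)+\log(1/\delta)}{\max\{m,\gamma n\}}+\frac{\log(2/\gamma)}m\Big).\tag{2}$$
In particular, every $\mathcal E_i$ obeys this bound.

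**Remark 1 (Selecting the iterate).** An agent can find a good iterate without further communication. It sets aside $m$ additional samples and keeps the iterate with $t\le24T_0$ that makes the fewest mistakes on them. By multiplicative Chernoff bounds and a union bound over $t$, this costs a constant factor and an additive $O(\log(2T_0/\delta)/m)$.

**Remark 2 (Iteration count).** For a constant step-size and a fixed network, $T_0$ grows only logarithmically with the sample size. The DGD guarantee of [2] needs about $\varepsilon^{-3/2}$ iterations to certify error $\varepsilon$. That guarantee also controls the test loss, which can diverge here.

**Remark 3 (Logistic loss).** For GN-DGD, Lemma 2 and Theorem 3 also hold with the logistic loss, after replacing $\log m$ by $\log(2m)$ in $T_0$. See Appendix B.1.

The effective sample size in (2) is $\max\{m,\gamma n\}$, so the bound promises no gain from cooperation until $N\approx1/\gamma$. The next theorem shows that this delay is real.

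**Theorem 4 (No gain from fewer than about $1/\gamma$ agents).** There are absolute constants $c$ and $N_0$ with the following property. Suppose $N\ge N_0$, $N\sqrt{\log N}\le c/\gamma$ and $m\ge\gamma^{-2}$. Then there is a distribution satisfying Assumption 2 such that, with probability at least $1/4$, GN-DGD has
$$\min_i\mathcal E_i\ge\frac c{\gamma^2m}$$
for every mixing matrix and every $\eta\le1/\tau$.

**Remark 4 (The exponent 3).** This matches (2) up to logarithms throughout the stated range. At the largest admissible $N$ it reads $\tilde\Omega(1/(\gamma^3n))$. In the construction, all agents but one spend their steps on a few misclassified points whose contributions cancel across the network. In the long run, only the remaining agent's sample is learned.

### 2.2 Normalization by the loss

Define the *mean local margin*
$$\Gamma(w):=\frac1N\sum_\ell\mu_\ell(w)=\min_{z\in K}\langle w,z\rangle,\qquad K:=\frac1N\sum_\ell\operatorname{conv}(\mathcal S_\ell).$$
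Let $z^\star$ be the minimum-norm point of $K$, and set $\kappa:=\|z^\star\|\in[\gamma,1]$. We have $\Gamma(z^\star)=\kappa^2$ and $\Gamma(u)\le\langle u,z^\star\rangle$ for all $u$. Hence $z^\star/\kappa$ is the unique maximizer of $\Gamma$ on the unit ball. The hard-margin SVM maximizes $\min_\ell\mu_\ell$ instead.

**Lemma 5 (Implicit bias of LN-DGD).** For every $\eta>0$, $T\ge1$ and $i\in[N]$, LN-DGD satisfies
$$\Big\|\frac{w_i^{(T)}}{\eta T}-z^\star\Big\|\le\gamma\sqrt{\frac{2T_0}T}+\frac\tau T.$$
If $T\ge4T_0(3+\log T)$, then also $\Gamma(w_i^{(T)})\ge\frac\kappa6\|w_i^{(T)}\|>0$.

A large mean margin means that a small quorum must have a correspondingly large margin. This recovers the factor $\gamma$ lost in (2).

**Theorem 6 (Last-iterate test error of LN-DGD).** With probability at least $1-\delta$, for every $\eta>0$, every $T\ge4T_0(3+\log T)$ and every agent $i$,
$$\operatorname{err}(w_i^{(T)})\le C\Big(\frac{\log(2n)}{\gamma^2n}+\frac{\log(1/\delta)}{\gamma n}+\frac{\log(2/\gamma)}m\Big).\tag{3}$$

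Both proofs are in Appendix C.

**Remark 5 (Tightness).** Fix a constant confidence level and let $\gamma\le1/16$. Any labeling of $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors has margin at least $\gamma$. Every learner therefore has worst-case error $\Omega(\min\{1,1/(\gamma^2n)\})$ [11]. So for $N\le\gamma^{-2}$, LN-DGD is minimax optimal up to logarithms, without tracking.

Section 3 shows that the last term of (3) is necessary when $N\ge2/\gamma$. For smaller $N$, the first term dominates it. Hence (3), capped at 1, is tight for all $N$ up to the factor $\log(2n)$.

### 2.3 The exact error floor

The last terms of (2) and (3) do not decrease with $N$. Their exact value is governed by
$$q^\star:=\frac{2\gamma}{1+\gamma},\qquad p^\star:=1-(q^\star)^{1/m}.$$

**Lemma 7 (Sharp quorum).** For every $q\in(0,q^\star)$ there is $\theta>0$, depending only on $q$ and $\gamma$, such that under either method $\bar w^{(t)}$ $\theta$-fits more than $qN$ agents for infinitely many $t$.

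**Theorem 8 (Error floor).** Fix $\gamma\in(0,1/2)$, $m\ge1$ and either method. Let $N\to\infty$, with an arbitrary mixing matrix and step-size for each $N$.

1. If $p>p^\star$, then $\mathbb P(\max_i\mathcal E_i\le p)\to1$ for every sequence of distributions satisfying Assumption 2.
2. If $p<p^\star$, then $\mathbb P(\min_i\mathcal E_i\ge p)\to1$ for some such sequence.

Both proofs are in Appendix D.

**Remark 6 (Samples per agent).** On a very large network, the threshold for guaranteeing long-run error $\varepsilon$ is
$$m=\log\frac{1+\gamma}{2\gamma}\Big/\log\frac1{1-\varepsilon}\approx\frac{\log(1/\gamma)}\varepsilon .$$
An isolated agent needs order $1/(\gamma^2\varepsilon)$ samples. Cooperation under local normalization thus reduces the dependence on $1/\gamma$ from quadratic to logarithmic, and leaves the dependence on $1/\varepsilon$ unchanged.

## 3 A WORKED EXAMPLE

A two-point distribution illustrates the results in closed form. For $\gamma<1/2$, put
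$$b:=\gamma\sqrt{\frac{1+\gamma}{1-\gamma}},\qquad\zeta(q):=q\sqrt{1-\gamma^2}-(1-q)b.$$
Then $b<\sqrt{1-\gamma^2}$, the function $\zeta$ is increasing, and $\zeta(q^\star)=\gamma^2/b$.

Draw $x^-=(\gamma,-b)$ with probability $p$, and $x^+=(\gamma,\sqrt{1-\gamma^2})$ otherwise. Let $\hat q$ be the fraction of agents holding only $x^+$. Under LN-DGD these agents have $h_\ell^{(t)}=x^+$, and the others use a convex combination of $x^+$ and $x^-$. Therefore
$$\langle\bar w^{(t)},x^-\rangle\le\eta t\,\big(\gamma^2-b\,\zeta(\hat q)\big).$$
If $\hat q>q^\star$, this tends to $-\infty$. The local iterates stay within $\eta\tau$ of the average by (5) below, so every agent eventually misclassifies $x^-$.

Take $\gamma=0.01$, $m=1000$ and $p=0.0039$. For large $N$ we have $\hat q\approx0.0201>q^\star\approx0.0198$. About 98% of the agents then misclassify one of their own points forever, and the training loss grows exponentially. The test error is nevertheless 0.39%.

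For the claim in Remark 5, let $\gamma\le1/16$ and choose $p$ with $(1-p)^m=4\gamma$. A Chernoff bound gives $\hat q>2\gamma>q^\star$ with probability at least $1-e^{-\gamma N/2}$. On that event, $\mathcal E_i\ge p\ge c\min\{1,\log(1/\gamma)/m\}$.

## 4 CONCLUSIONS

Locally normalized DGD can fail to fit the training data, yet it generalizes. Its worst-case error floor is exactly $1-(2\gamma/(1+\gamma))^{1/m}$. Above that floor the choice of normalizer matters: dividing by the loss gives the centralized rate, while dividing by the gradient norm can lose a factor of nearly $1/\gamma$.

Two questions about GN-DGD remain open. Theorem 3 covers recurring iterates, and we have not proved a bound for every late iterate. Also, Theorem 4 does not decide whether (2) is tight for $\gamma^{-1}\ll N\ll\gamma^{-3}$.

# APPENDIX

Appendix A proves Lemma 1. Appendices B, C and D contain the proofs for Sections 2.1, 2.2 and 2.3, respectively.

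### Notation and basic estimates

Put $\Delta:=\log m+2\eta\tau+\eta=\eta\gamma^2T_0$. For $x\in\mathcal S_\ell$, let $\pi_x(w)\propto e^{-\langle w,x\rangle}$ be the softmax weights, and let $g_\ell(w):=\sum_{x\in\mathcal S_\ell}\pi_x(w)x$. Both methods have the form
$$h_\ell^{(t)}=\omega_\ell^{(t)}g_\ell(w_\ell^{(t)}),$$
with $\omega_\ell^{(t)}=1$ for LN-DGD and $\omega_\ell^{(t)}=1/\|g_\ell(w_\ell^{(t)})\|$ for GN-DGD. Since $g_\ell$ is a convex combination of samples,
$$1\le\omega_\ell^{(t)}\le1/\gamma,\qquad\|h_\ell^{(t)}\|\le1,\qquad\langle u^\star,h_\ell^{(t)}\rangle\ge\gamma\omega_\ell^{(t)}.\tag{4}$$

Averaging (1) gives $\bar w^{(t+1)}=\bar w^{(t)}+\eta\bar h^{(t)}$. Unrolling it gives the usual consensus estimate [1]:
$$\|w_\ell^{(t)}-\bar w^{(t)}\|=\eta\Big\|\sum_{s<t}\sum_k\big((A^{t-1-s})_{\ell k}-\tfrac1N\big)h_k^{(s)}\Big\|\le\eta\tau.\tag{5}$$

Next, $\langle w,x\rangle\le\mu_\ell(w)+\log(1/\pi_x(w))$, and the entropy of $\pi$ is at most $\log m$. Hence $\langle w,g_\ell(w)\rangle\le\mu_\ell(w)+\log m$. Since $\mu_\ell$ is 1-Lipschitz, (5) yields
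$$\langle\bar w^{(t)},g_\ell(w_\ell^{(t)})\rangle\le\mu_\ell(\bar w^{(t)})+\Delta-\eta.\tag{6}$$
The same bound holds if the softmax and the minimum are both restricted to a nonempty subsample.

Finally, suppose agent $\ell$ holds both $x$ and $x'$. Comparing their softmax weights shows that the total coefficient of $x$ in $h_\ell^{(t)}$ is at most
$$\frac m\gamma\exp\big(2\eta\tau-\langle\bar w^{(t)},x-x'\rangle\big).\tag{7}$$

## A Proof of Lemma 1

We use the following case of [12, Theorem 2]. Draw $M$ i.i.d. samples from a distribution on the unit ball. With probability at least $1-\delta'$, for all $\theta'>0$, every unit vector $u$ with $\langle u,x\rangle>\theta'$ on all samples satisfies
$$\operatorname{err}(u)\le C\,\frac{\theta'^{-2}\log(2M)+\log(1/\delta')}M.$$

For each $k$ and each set of $k$ agents, apply this to their $M=km$ samples with $\delta'=\delta2^{-k}/\binom Nk$. The failure probabilities sum to at most $\delta$. Moreover,
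$$\log(1/\delta')\le\log(1/\delta)+k\log(2eN/k).$$
Taking $\theta'=\theta/2$ proves the lemma. ∎

## B Proofs for Section 2.1

### B.1 Proof of Lemma 2

The argument is a weighted form of the perceptron argument [13]. Write $r_t:=\|\bar w^{(t)}\|$. Call $t$ *good* if $r_t\ge8\Delta/\gamma$ and $\bar w^{(t)}$ $\frac\gamma4$-fits at least $\gamma N/4$ agents.

Suppose $t$ is not good. If $r_t<8\Delta/\gamma$, then $r_{t+1}\le9\Delta/\gamma$. Otherwise fewer than $\gamma N/4$ agents are $\frac\gamma4$-fitted. For these agents we use $\langle\bar w^{(t)},h_\ell^{(t)}\rangle\le r_t$, and for the others we use (6). This gives
$$\langle\bar w^{(t)},\bar h^{(t)}\rangle\le\frac\gamma4r_t+\bar\omega^{(t)}\Big(\frac\gamma4r_t+\Delta-\eta\Big).$$
Since $\bar\omega^{(t)}\ge1$,
$$r_{t+1}\le r_t+\frac{\eta\langle\bar w^{(t)},\bar h^{(t)}\rangle+\eta^2/2}{r_t}\le r_t+\eta\bar\omega^{(t)}\Big(\frac\gamma2+\frac\Delta{r_t}\Big)\le r_t+\frac58\eta\gamma\bar\omega^{(t)}.$$

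Now suppose no time in $[t_0,T)$ is good, and put $P:=\eta\gamma\sum_{t=t_0}^{T-1}\bar\omega^{(t)}$. The two cases above and $r_{t_0}\le\eta t_0$ give
$$r_T\le\max\{9\Delta/\gamma,\ \eta t_0\}+\tfrac58P.$$
On the other hand, (4) gives $r_T\ge\langle u^\star,\bar w^{(T)}\rangle\ge P\ge\eta\gamma(T-t_0)$. Therefore
$$T\le t_0+\max\Big\{24T_0,\frac{8t_0}{3\gamma}\Big\}\le24T_0+\frac{4t_0}\gamma,$$
so the stated interval contains a good time $t$.

At that time, (5) gives $\|w_i^{(t)}-\bar w^{(t)}\|\le\Delta/2\le\gamma r_t/16$. Every fitted agent $\ell$ thus satisfies
$$\mu_\ell(w_i^{(t)})\ge\frac{3\gamma}{16}r_t\ge\frac\gamma6\|w_i^{(t)}\|.\qquad∎$$

For the logistic loss, the weights are $\pi_x(w)\propto(1+e^{\langle w,x\rangle})^{-1}$. They satisfy $\pi_x(w)\le2\exp(\max\{\mu_\ell(w),0\}-\langle w,x\rangle)$. So (6) holds with $\max\{\mu_\ell,0\}$ in place of $\mu_\ell$ and $\log(2m)$ in place of $\log m$. The proof above applies unchanged, which justifies Remark 3.

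### B.2 Proof of Theorem 3

At the time supplied by Lemma 2, apply Lemma 1 with $k=\lceil\gamma N/4\rceil$ and $\theta=\gamma/6$. Then $km\ge\max\{m,\gamma n/4\}$ and $eN/k\le4e/\gamma$, which gives (2). ∎

### B.3 Proof of Theorem 4

**The distribution.** Set
$$\sigma:=4\gamma,\qquad J:=\lfloor16\log N\rfloor,\qquad D:=\lfloor1/(32\sigma^2)\rfloor.$$
For $c$ small enough, the hypotheses imply
$$N\sqrt J\le\frac1{64\sigma},\qquad J\le D\le m,\qquad m\ge N^2.\tag{8}$$

Take mutually orthogonal vectors $e_0,e_1,f_1,\dots,f_J,f'_1,\dots,f'_D$. The $f'_i$ have squared norm $1/2$, and the others have norm 1. Put $v_j:=f_j-\frac1J\sum_{j'}f_{j'}$. The distribution has three kinds of points:

- one *common point* $x_0=\sigma e_1$;
- *rare points* $x_i=-\sigma e_1+f'_i$, for $i\in[D]$;
- *decoys* $\tilde x_j=\sigma e_0-2\sigma e_1+v_j$, for $j\in[J]$.

Each rare point and each decoy has probability $1/(16m)$. The remaining mass, at least $7/8$, is on $x_0$.

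All points lie in the unit ball; for the decoys, $\|\tilde x_j\|^2=5\sigma^2+1-1/J\le1$ by (8). The vector $3e_0+e_1+4\sigma\sum_if'_i$ has norm at most 4 and has inner product $\sigma$ with every point. Thus Assumption 2 holds.

**The sample.** For $N_0$ large enough, the following events hold together with probability at least $1/4$.

- **(E1)** Exactly one agent, the *leader*, holds no decoy.
- **(E2)** Every agent holds $x_0$, at most $J/2$ distinct decoys, and at most $D/2$ distinct rare points.
- **(E3)** Every decoy is held by at least $N/20$ agents.
- **(E4)** For every $r$ and every set of $r$ decoys, at most $N(e^{-r/16}+J^{-3})$ agents hold none of them.

For (E1), an agent holds no decoy with probability $q=(1-\frac J{16m})^m$, and $1-o(1)\le Nq\le e^{1/16}$ as $N\to\infty$. So $Nq(1-q)^{N-1}\ge1/3$ for large $N$.

For (E2), an agent holds $r$ specified points other than $x_0$ with probability at most $16^{-r}$. It therefore holds more than half of a family of $L$ such points with probability at most $2^L16^{-L/2}=2^{-L}$. Thus (E2) fails with probability at most $N(8^{-m}+2^{-J}+2^{-D})=o(1)$.

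For (E3) and (E4), an agent misses $r$ specified decoys with probability at most $e^{-r/16}$, and $1-e^{-1/16}>0.06$. By Hoeffding's inequality, these events fail with probability at most $Je^{-2N/10^4}+2^Je^{-2N/J^6}=o(1)$.

Fix a sample satisfying (E1)–(E4). From here on, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ with all else fixed.

**Coordinates.** Write
$$Z_t:=\frac N\eta\bar w^{(t)}=\sum_{t'<t}\sum_\ell h_\ell^{(t')}=\alpha x_0+\sum_iH_ix_i+\sum_jB_j\tilde x_j,$$
where $\alpha,H_i,B_j$ are the accumulated coefficients. They are nonnegative and nondecreasing in $t$, with bounded increments. Define
$$H:=\sum_iH_i,\quad B:=\sum_jB_j,\quad s:=\alpha-H-2B,\quad y:=\sum_jB_jv_j,\quad y_j:=\langle y,v_j\rangle.$$
Then $\sum_jy_j=0$, and for $i\in[D]$, $j\in[J]$,
$$\langle Z_t,x_0\rangle=\sigma^2s,\qquad\langle Z_t,x_i\rangle=-\sigma^2s+\frac{H_i}2,\qquad\langle Z_t,\tilde x_j\rangle=\sigma^2(B-2s)+y_j.\tag{9}$$

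**Step 1: The decoy coefficients are small.** Let $\beta_{\ell j}$ be the coefficient of $\tilde x_j$ in $h_\ell^{(t)}$, and let $\beta_\ell:=\sum_j\beta_{\ell j}$. At most $J/2$ of the $\beta_{\ell j}$ are nonzero, so
$$1\ge\Big\|\sum_j\beta_{\ell j}v_j\Big\|^2=\sum_j\beta_{\ell j}^2-\frac{\beta_\ell^2}J\ge\frac{\beta_\ell^2}J.$$
Thus $\beta_\ell\le\sqrt J$, and (8) gives $B\le t/(64\sigma)$.

**Step 2: The rare coefficients are small.** By (9), $\langle Z_t,x_i-x_0\rangle\ge H_i/2-2\sigma^2\alpha$. Every agent holds $x_0$. By (7), the increments of $H_i$ at times when $H_i>4\sigma^2\alpha+\sqrt t$ therefore have a finite sum. Consider the last time up to $t$ at which this inequality fails. Since $\alpha$ is nondecreasing, we obtain
$$\max_iH_i\le4\sigma^2\alpha+o(t),\qquad H\le\alpha/8+o(t).\tag{10}$$

**Step 3: The leader makes $\alpha$ large.** Let $n_i$ be the multiplicity of the rare point $x_i$ in the leader's sample. If all $n_i$ vanish, the leader's direction is $x_0/\sigma$, so $\alpha\ge t/\sigma$. Otherwise define
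$$\phi(w):=-\log\sum_in_ie^{-\langle w,f'_i\rangle},\qquad p_i(w):=n_ie^{\phi(w)-\langle w,f'_i\rangle}.$$
Let $p_t$ be the probability vector $p(w)$ at the leader's iterate. The leader's direction is $a_tx_0+\nu_t\sum_ip_{t,i}x_i$ for some $a_t,\nu_t\ge0$. It has unit norm, so
$$1\le\sigma a_t+\sigma\nu_t+\nu_t\|p_t\|/\sqrt2.\tag{11}$$

Since $\tau\ge1$, the segment $[\bar w^{(t)},\bar w^{(t+1)}]$ lies within distance $\eta\tau+\eta\le2$ of the leader's iterate. On this segment, $p_i(w)\ge e^{-2\sqrt2}p_{t,i}\ge p_{t,i}/17$. Moreover, $\langle\bar w^{(t)},f'_i\rangle=\frac\eta{2N}H_i$, and $H_i$ increases by at least $\nu_tp_{t,i}$ in step $t$. Integrating $\nabla\phi=\sum_ip_if'_i$ along the segment gives
$$\phi(\bar w^{(t+1)})-\phi(\bar w^{(t)})\ge\frac\eta{2N}\cdot\frac{\nu_t\|p_t\|^2}{17}.$$
Also $\phi(\bar w^{(t)})-\phi(0)\le\frac\eta{2N}\max_iH_i$. Therefore $\sum_{t'<t}\nu_{t'}\|p_{t'}\|^2\le17\max_iH_i$.

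Sum (11) over time. Cauchy–Schwarz, the bound $\sum_{t'<t}\nu_{t'}\le H$, and (10) give
$$t\le\sigma\alpha+\sigma H+\sqrt{\tfrac{17}2H\max_iH_i}\le\Big(\frac98+\frac{\sqrt{17}}2\Big)\sigma\alpha+o(t).$$

In either case, $\alpha\ge t/(4\sigma)$ for large $t$. Step 1 then gives $B\le\alpha/16$, so for large $t$,
$$s\ge s-B=\alpha-H-3B\ge\frac\alpha2\ge\frac t{8\sigma}.\tag{12}$$
By (9), for all $i\in\{0,\dots,D\}$ and $j\in[J]$,
$$\langle Z_t,x_i-\tilde x_j\rangle\ge\sigma^2(s-B)-y_j\ge\frac{\sigma t}8-y_j.\tag{13}$$

**Step 4: The decoy directions cancel.** We show that $\|y\|=O(\sqrt t)$. For a non-leader $\ell$, let $\xi_\ell$ be the minimum of $y_j$ over its decoys. Applying (6) to its decoy subsample and using (9) gives
$$\langle y,h_\ell^{(t)}\rangle\le\beta_\ell\xi_\ell+O(1).\tag{14}$$
For the leader, this inner product is zero.

Let $t$ be large. If $\xi_\ell\le0$, then (13) and (7) show that the non-decoy coefficients of $h_\ell^{(t)}$ are $o(1)$. Since $\|h_\ell^{(t)}\|=1$, this forces $\beta_\ell\ge1/2$. Put $\rho:=-\min_jy_j\ge0$. By (E3), at least $N/20$ agents have $\xi_\ell=-\rho$, and hence
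$$\sum_{\ell:\,\xi_\ell\le0}\beta_\ell\xi_\ell\le-\frac{N\rho}{40}.$$

For the other agents, order the decoys so that $y_{(1)}\le\dots\le y_{(J)}$. These numbers sum to zero, so for $1\le r<J$,
$$y_{(r+1)}\le\frac{r\rho}{J-r}\le\frac{2r^2\rho}J.$$
An agent whose first decoy in this order has rank $r+1$ misses the first $r$ decoys. By (E4) and $\beta_\ell\le\sqrt J$,
$$\sum_{\ell:\,\xi_\ell>0}\beta_\ell\xi_\ell\le\frac{2N\rho}{\sqrt J}\sum_{r=1}^{J-1}r^2\big(e^{-r/16}+J^{-3}\big)\le\frac{CN\rho}{\sqrt J}.$$

For $N_0$ large enough, $C/\sqrt J\le1/40$, so $\sum_\ell\beta_\ell\xi_\ell\le0$. The increment of $y$ is the projection of $\sum_\ell h_\ell^{(t)}$ onto the span of the $f_j$, and has norm at most $N$. By (14), $\|y\|^2$ increases by at most $O(1)$ per step. This proves the claim.

**Step 5: Conclusion.** The right side of (13) now grows linearly in $t$. Every non-leader holds a decoy, so by (7) the non-leaders contribute only $O(1)$ to each $H_i$ over all time. If the leader does not hold the rare point $x_i$, then (9) and (12) give
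$$\langle Z_t,x_i\rangle\le-\sigma t/8+O(1).$$
By (5), every agent eventually misclassifies $x_i$. By (E2), these points have total probability at least $D/(32m)\ge c/(\gamma^2m)$. ∎

## C Proofs for Section 2.2

### C.1 Proof of Lemma 5

Write $\Gamma_t:=\Gamma(\bar w^{(t)})$. For LN-DGD, (6) gives
$$\bar h^{(t)}\in K,\qquad\langle\bar w^{(t)},\bar h^{(t)}\rangle\le\Gamma_t+\Delta-\eta.\tag{15}$$
Thus $\bar w^{(t)}/(\eta t)$ follows an inexact Frank–Wolfe iteration for the minimum-norm point of $K$.

**Direction.** We have $\Gamma_t\le\langle\bar w^{(t)},z^\star\rangle$ and $\langle z^\star,\bar h^{(t)}-z^\star\rangle\ge0$. Consequently,
$$\langle\bar w^{(t)}-\eta tz^\star,\ \bar h^{(t)}-z^\star\rangle\le\Delta-\eta,\qquad\|\bar h^{(t)}-z^\star\|^2\le\|\bar h^{(t)}\|^2-\kappa^2\le1.$$
So $\|\bar w^{(t)}-\eta tz^\star\|^2$ increases by at most $2\eta\Delta$ per step, and
$$\|\bar w^{(T)}-\eta Tz^\star\|\le\sqrt{2\eta\Delta T}.\tag{16}$$
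Together with (5), this proves the first claim.

**Last iterate.** We use the suffix-averaging argument of Shamir and Zhang [14]. For any $v$, (15) and $\langle v,\bar h^{(t)}\rangle\ge\Gamma(v)$ give
$$\|\bar w^{(t+1)}-v\|^2\le\|\bar w^{(t)}-v\|^2+2\eta\big(\Gamma_t-\Gamma(v)+\Delta\big).\tag{17}$$
Let $M_s$ be the mean of $\Gamma_s,\dots,\Gamma_T$. Sum (17) over $0\le t\le T$ with $v=0$. Since $\bar w^{(T+1)}\in\eta(T+1)K$, we get $M_0\ge\eta T\kappa^2/2-\Delta$.

Summing over $s\le t\le T$ with $v=\bar w^{(s)}$ gives $\Gamma_s\le M_s+\Delta$. Hence, for $s<T$,
$$M_{s+1}=M_s+\frac{M_s-\Gamma_s}{T-s}\ge M_s-\frac\Delta{T-s}.$$
It follows that $\Gamma_T=M_T\ge\eta T\kappa^2/2-\Delta(2+\log T)$.

The hypothesis on $T$ implies $\Delta(3+\log T)\le\eta T\kappa^2/4$. Since $\Gamma$ is 1-Lipschitz, (5) and (16) give
$$\Gamma(w_i^{(T)})\ge\frac{\eta T\kappa^2}4,\qquad\|w_i^{(T)}\|\le\eta T\kappa\Big(1+\frac1{\sqrt6}+\frac1{12}\Big)\le\frac32\eta T\kappa.$$
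This proves the second claim. ∎

### C.2 Proof of Theorem 6

Let $1\ge\theta_1\ge\dots\ge\theta_N$ be the local margins of $w_i^{(T)}/\|w_i^{(T)}\|$. By Lemma 5, $\sum_k\theta_k\ge\gamma N/6$. Some $k>\gamma N/12$ must satisfy $\theta_k\ge\frac\gamma{24}\sqrt{N/k}$, since otherwise
$$\sum_k\theta_k<\frac{\gamma N}{12}+\frac{\gamma\sqrt N}{24}\sum_{k=1}^Nk^{-1/2}\le\frac{\gamma N}6.$$
The iterate $\theta_k$-fits $k$ agents, with $k\theta_k^2\ge\gamma^2N/576$ and $k>\gamma N/12$. Lemma 1 now gives (3). ∎

## D Proofs for Section 2.3

### D.1 Proof of Lemma 7

The function
$$\psi(q):=\frac{q^2(1-\gamma^2)}{4\gamma}-(1-q)\gamma$$
is increasing on $[0,1]$ and vanishes at $q^\star$. Choose $\theta>0$ with $\psi(q)+2\theta/\gamma^2<0$.

Write $\bar w^{(t)}=s_t(u^\star+v_t)$ with $v_t\perp u^\star$. By (4), $\gamma\eta t\le s_t\le\eta t$ and $\|\bar w^{(t)}\|\le s_t/\gamma$. Let $\bar h^{(t)}_\perp$ be the component of $\bar h^{(t)}$ orthogonal to $u^\star$. Then
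$$v_{t+1}=v_t+\frac\eta{s_{t+1}}\Big(\bar h^{(t)}_\perp-\langle u^\star,\bar h^{(t)}\rangle v_t\Big),$$
and therefore
$$\|v_{t+1}\|^2\le\|v_t\|^2+\frac{2\eta}{s_{t+1}}\Big(\langle v_t,\bar h^{(t)}\rangle-\gamma\|v_t\|^2\Big)+O(t^{-2}).\tag{18}$$

By (4), every agent satisfies $\langle v_t,h_\ell^{(t)}\rangle\le\sqrt{1-\gamma^2}\,\|v_t\|$. If $\bar w^{(t)}$ does not $\theta$-fit agent $\ell$, then (4) and (6) give
$$\langle u^\star+v_t,h_\ell^{(t)}\rangle\le\frac\theta{\gamma^2}+\frac\Delta{\gamma s_t}.$$
For large $t$, such an agent has $\langle v_t,h_\ell^{(t)}\rangle\le-\gamma+2\theta/\gamma^2$.

Suppose that at most $qN$ agents are $\theta$-fitted at every large $t$. The bracket in (18) is then at most
$$q\sqrt{1-\gamma^2}\,\|v_t\|-\gamma\|v_t\|^2-(1-q)\gamma+\frac{2\theta}{\gamma^2}\le\psi(q)+\frac{2\theta}{\gamma^2}<0.$$
Since $\sum_t1/s_t=\infty$, (18) would force $\|v_t\|^2\to-\infty$, a contradiction. ∎

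### D.2 Proof of Theorem 8

**Upper bound.** We may assume $p<1$. Choose $q$ with $(1-p)^m<q<q^\star$, and take $\theta$ from Lemma 7. Since $\|\bar w^{(t)}\|\to\infty$, (5) shows that $w_i^{(t)}$ $\frac\theta2$-fits more than $qN$ agents infinitely often.

Regard $\mathcal S_1,\dots,\mathcal S_N$ as $N$ i.i.d. observations. We use four standard facts about Rademacher complexity [15, Theorem 5.10, Lemmas 9.1 and 5.7, Theorem 3.3]:

- Unit-norm linear functions on the unit ball have complexity at most $N^{-1/2}$.
- Pointwise minima over $m$ classes have complexity at most the sum of their complexities.
- Composition with an $L$-Lipschitz function multiplies complexity by at most $L$.
- For a $[0,1]$-valued class of complexity $\mathfrak R$, one-sided deviations of empirical means are uniformly at most $2\mathfrak R+\sqrt{\log(1/\delta)/(2N)}$, with probability at least $1-\delta$.

Apply these to $\mathcal S_\ell\mapsto\min\{1,\max\{0,2\mu_\ell(u)/\theta\}\}$, whose expectation is at most $\mathbb P(\mu_\ell(u)>0)=(1-\operatorname{err}(u))^m$. With probability at least $1-1/N$, all unit vectors $u$ satisfy
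$$\frac{\#\{\ell:\mu_\ell(u)\ge\theta/2\}}N\le(1-\operatorname{err}(u))^m+\frac{4m}{\theta\sqrt N}+\sqrt{\frac{\log N}{2N}}.$$
For large $N$, this gives $(1-\operatorname{err}(w_i^{(t)}))^m>(1-p)^m$ infinitely often, for every $i$. Part 1 follows.

**Lower bound.** Let $0<p<p^\star$ and $q:=(1-p)^m>q^\star$. With $b$ and $\zeta$ from Section 3, we have $\zeta(q)>\gamma^2/b$. Fix a sufficiently small $\varepsilon>0$, depending only on $\gamma$ and $q$. Below, $O(\varepsilon)$ hides absolute constants.

Put $M:=N^3$ and take orthonormal vectors $e_0,e_1,f_1,\dots,f_M$. With probability $1-p$, draw
$$x^+:=\gamma e_0+\sqrt{1-\gamma^2}\,e_1.$$
Otherwise draw a uniformly random decoy
$$x_j^-:=(\gamma+\varepsilon j/M)e_0-be_1+r_jf_j,\qquad j\in[M],$$
where $r_j>0$ makes $x_j^-$ a unit vector. This is possible because $\gamma^2+b^2<1$. Assumption 2 holds with $u^\star=e_0$.

Call an agent *exceptional* if it holds two decoys whose indices differ by at most $M/\sqrt N$. Each agent is exceptional with probability at most $3m^2/\sqrt N$. With probability tending to one, all of the following hold:

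- No decoy is sampled twice, because $n^2/M\to0$.
- At most $\varepsilon N$ agents are exceptional, by Markov's inequality.
- The fraction of agents without decoys is within $\varepsilon$ of $q$.

Fix such a sample, with $N$ large, and put $z_t:=\bar w^{(t)}/(\eta t)$. By (4), $\langle z_t,e_0\rangle\ge\gamma$. Also $0\le\langle z_t,f_j\rangle\le1/N$, because at most one agent holds $x_j^-$. An agent without decoys has $h_\ell^{(t)}=x^+$.

Consider a non-exceptional agent with decoys, and let $j$ be its smallest decoy index. Each of its other decoys $x_{j'}^-$ satisfies
$$\langle z_t,x_{j'}^--x_j^-\rangle\ge\frac{\varepsilon\gamma}{\sqrt N}-\frac1N>0.$$
By (7), $h_\ell^{(t)}=a_tx^++\nu_tx_j^-+o(1)$ as $t\to\infty$, with $a_t,\nu_t\ge0$. The triangle inequality gives $\nu_t\le1+a_t+o(1)$. Since $b<\sqrt{1-\gamma^2}$,
$$\langle h_\ell^{(t)},e_1\rangle=a_t\sqrt{1-\gamma^2}-\nu_tb+o(1)\ge-b-o(1).$$
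Averaging over agents and time gives $\langle z_t,e_1\rangle\ge\zeta(q)-O(\varepsilon)$ for large $t$.

Consequently, for every $j$ and large $t$,
$$\langle z_t,x^+-x_j^-\rangle\ge\big(\sqrt{1-\gamma^2}+b\big)\zeta(q)-O(\varepsilon)-\frac1N>0.$$
A second application of (7) shows that $a_t\to0$. Hence, under both methods, $h_\ell^{(t)}$ converges to the lowest-index decoy of each non-exceptional agent with decoys. It follows that $\langle z_t,e_0\rangle\le\gamma+O(\varepsilon)$ for large $t$. Every decoy then satisfies
$$\langle z_t,x_j^-\rangle\le\gamma^2-b\,\zeta(q)+O(\varepsilon)+\frac1N<0.$$
By (5), every agent eventually misclassifies every decoy. Thus $\mathcal E_i\ge p$ for all $i$, which proves part 2. ∎
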